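# The Square-Root Threshold for Moudafi's Hierarchical Fixed Point Iteration with Regular Weights in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Moudafi's iteration $x_{n+1}=(1-\alpha)x_n+\alpha(\sigma_nVx_n+(1-\sigma_n)Tx_n)$, with constant $\alpha\in(0,1)$, for two nonexpansive self-mappings of a bounded closed convex subset of a real Hilbert space. No common fixed point is assumed. Let the weights $\sigma_n\in(0,1/2]$ tend to zero, with $\{\sqrt{\sigma_n}\}$ convex. First, we prove that the weak cluster points are hierarchical fixed points, for every choice of the data, if and only if $\sqrt n\,\sigma_n\to\infty$. Next, we show that no deterministic or randomized method based on evaluations of $T$ converges to a solution of every such problem in $\mathbb R^3$, or converges in norm to the solution of every uniquely solvable one in $\ell^2$. Finally, we apply these results to the selection of a solution of a system of mixed equilibrium problems.

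## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ denotes its set of fixed points. Given two nonexpansive mappings $T,V:C\to C$, the *hierarchical fixed point problem* is to find

$$\bar x\in F(T)\quad\text{such that}\quad\langle \bar x-V\bar x,\,z-\bar x\rangle\ge0\quad\forall z\in F(T).\tag{1.1}$$

We denote its solution set by $S$. If $F(T)\cap F(V)$ is nonempty, then it equals $S$. Otherwise (1.1) gives priority to $T$ and uses $V$ to select among its fixed points. Convex bilevel problems and variational inequalities over sets of equilibria are typical examples.

In 2007, Moudafi [1] proposed the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(\sigma_nVx_n+(1-\sigma_n)Tx_n\big).\tag{1.2}$$

He proved weak convergence to a point of $S$ for summable weights $\sigma_n$, under the hypothesis

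$$\lim_{n\to\infty}\frac{\|x_{n+1}-x_n\|}{\alpha_n\sigma_n}=0;\tag{1.3}$$

see also Yao and Liou [2]. Condition (1.3) concerns the unknown orbit. For summable weights it can fail even when $T=I$ and $V=0$.

Other convergence results use additional structure. Iemoto and Takahashi [3] assumed a common fixed point. So did Wangkeeree and Boonman [4], who combined (1.2) with a system of mixed equilibrium problems and kept the weights away from $0$ and $1$. In finite dimension, schemes of this type approach $S$ when $\sigma_n\to0$ and $\sum\sigma_n=\infty$; see Yamada and Ogura [5] and Cabot [6]. Maingé and Moudafi [7] and Marino and Xu [8] added a contraction as a third term. This makes an analogue of (1.3) provable, and it gives strong convergence when $T$ satisfies an error bound matched to the parameters. The penalty schemes of Attouch, Czarnecki, and Peypouquet [9] likewise need a condition linking the weights to the lower-level problem.

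Two questions arise. For which weights does (1.2) solve (1.1) without such hypotheses? Can a different method guarantee convergence of the whole sequence without them?

In this paper, we take $C$ bounded and $\alpha_n\equiv\alpha\in(0,1)$. We first answer the question about weights for null sequences in $(0,1/2]$ with convex square roots, which we call regular. For these, the condition $\sqrt n\,\sigma_n\to\infty$ is necessary and sufficient for (1.3) to hold in every problem, and also for all weak cluster points to lie in $S$ in every problem (Corollary 3.4). Thus $\sigma_n=n^{-\theta}/2$ always works when $0<\theta<1/2$. For each $\theta\in[1/2,1]$ it works in finite dimension, but in $\ell^2$ the iterates can fail to converge weakly although the solution is unique. Some regularity of the weights is also shown to be necessary.

Next, we answer the second question negatively for all methods that access $T$ through its values, including adaptive and randomized ones (Theorem 3.6). Finally, we return to the scheme of [4] and describe, for nonexpansive mappings, what it selects when no common solution exists.

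## 2. Preliminaries

From now on, $C$ is bounded with diameter $D$. We write $P_K$ for the metric projection onto a closed convex set $K$, $d_K$ for the distance to $K$, and $t_\pm=\max\{\pm t,0\}$. We use the identity

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{2.1}$$

For a proper lower semicontinuous convex function $h$, the point $\operatorname{prox}_hx$ is the minimizer of $h+\frac12\|\cdot-x\|^2$.

**Lemma 2.1** (see [10]).

(i) *If $T:C\to C$ is nonexpansive, then $F(T)$ is nonempty, closed, and convex. It contains the weak cluster points of every sequence with $x_n-Tx_n\to0$. Moreover, $A=I-T$ satisfies $2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$.*

(ii) (Kirszbraun) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

(iii) (Minty) *Let $h$ be as above and let $J$ be bounded, linear, and skew-adjoint. For each $x$, the equation $x'=\operatorname{prox}_h(x-Jx')$ has a unique solution, and $x\mapsto x'$ is nonexpansive.*

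Since $S=F(P_{F(T)}V)$, the set $S$ is nonempty, closed, and convex. We fix $\alpha\in(0,1)$ and weights $\sigma_n\in(0,1/2]$ with $\sigma_n\to0$, and consider

$$x_1\in C,\qquad x_{n+1}=(1-\alpha)x_n+\alpha W_nx_n,\qquad W_n=\sigma_nV+(1-\sigma_n)T.\tag{2.2}$$

Put $\lambda_n=\alpha(1-\sigma_n)\in[\alpha/2,\alpha]$.

*Definition 2.2.* The weights are *regular* if $\{\sqrt{\sigma_n}\}$ is a convex sequence.

All log-convex weights are regular, in particular $n^{-\theta}/2$ with $\theta>0$.

**Lemma 2.3.** *For regular weights, $\Delta_n=\sigma_n-\sigma_{n+1}$ is nonnegative and nonincreasing, and $\Delta_n^2\le4\sigma_n(1-\sigma_n)/n^2$.*

*Proof.* Put $s_n=\sqrt{\sigma_n}$. The differences $s_n-s_{n+1}$ decrease to zero, so $0\le s_n-s_{n+1}\le s_1/n$. The claims follow from $\Delta_n=(s_n+s_{n+1})(s_n-s_{n+1})$ and $\sigma_1\le1/2\le1-\sigma_n$. □

The next lemma is a version of the finite-dimensional results in [5, 6].

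**Lemma 2.4.** *If $C$ is compact and $\sum\sigma_n=\infty$, then $d_S(x_n)\to0$.*

*Proof.* For $x\in F(T)$ and $z\in S$, Lemma 2.1(i) gives

$$\langle x-Vx,x-z\rangle\ge\langle z-Vz,x-z\rangle+\tfrac12\|(x-Vx)-(z-Vz)\|^2.$$

Both terms on the right are nonnegative, and if both vanish then $x\in S$. Hence the continuous function $\psi(x)=\langle x-Vx,x-P_Sx\rangle-D\|x-Tx\|$ is positive on $F(T)\setminus S$.

Write $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\alpha\sigma_n(x_n-Vx_n)$. Expanding $\|x_{n+1}-P_Sx_n\|^2$ and using (2.1), we get

$$d_S^2(x_{n+1})\le d_S^2(x_n)-\sigma_n\Big[2\alpha\psi(x_n)+\frac{\alpha(1-\alpha)}{2\sigma_n}\|x_n-Tx_n\|^2-\sigma_nD^2\Big].$$

Given $\varepsilon>0$, compactness provides $\beta>0$ such that $\max\{\psi(x),\|x-Tx\|\}\ge\beta$ whenever $d_S(x)\ge\varepsilon$. For large $n$, the bracket is therefore at least $\alpha\beta$ when $d_S(x_n)\ge\varepsilon$. It is always bounded below. Since $\sum\sigma_n=\infty$ and $\sigma_n\to0$, it follows that $\limsup d_S(x_n)\le\varepsilon$. □

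## 3. Main Results

For a single nonexpansive mapping, the residual of Mann's iteration is $O(n^{-1/2})$; see [11]. We begin by showing that this rate survives for the moving mappings $W_n$. It is not enough to treat $\sigma_n(Vx_n-Tx_n)$ as an error term, because (1.3) asks for a residual much smaller than $\sigma_n$.

**Theorem 3.1.** *If the weights are regular, then the sequence (2.2) satisfies*

$$\|x_n-W_nx_n\|\le\varrho_n:=\frac{4D}{\sqrt{\alpha(1-\alpha)n}}\qquad\forall n\ge1.\tag{3.1}$$

*Proof.* Put

$$r_n=x_n-W_nx_n,\qquad g_n=Tx_n-Vx_n,\qquad q_n=r_{n+1}+\Delta_ng_{n+1}-r_n.$$

Then $\|r_n\|,\|g_n\|\le D$, which settles $n=1$. Fix $m\ge1$ and place the origin at $x_{m+1}$, so that $\|x_n\|\le D$ for all $n$.

We have $x_{n+1}-x_n=-\alpha r_n$ and $x_{n+1}-W_nx_{n+1}=r_n+q_n$. Thus $W_nx_{n+1}-W_nx_n=-\alpha r_n-q_n$. By (2.1) and the nonexpansiveness of $T$ and $V$,

$$\|\alpha r_n+q_n\|^2\le\alpha^2\|r_n\|^2-\sigma_n(1-\sigma_n)\|g_{n+1}-g_n\|^2,$$

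that is,

$$\alpha\|r_n+q_n\|^2-\alpha\|r_n\|^2+(1-\alpha)\|q_n\|^2\le-\sigma_n(1-\sigma_n)\|g_{n+1}-g_n\|^2.\tag{3.2}$$

Let $\phi_n=\langle g_n,x_{n+1}\rangle$, so that $|\phi_n|\le D^2$. Then

$$\begin{aligned}\alpha\|r_n+q_n\|^2&\ge\alpha\|r_{n+1}\|^2-2\Delta_n\langle g_{n+1},x_{n+2}-x_{n+1}\rangle\\&\ge\alpha\|r_{n+1}\|^2-2\Delta_n(\phi_{n+1}-\phi_n)-2\Delta_nD\|g_{n+1}-g_n\|.\end{aligned}$$

By Young's inequality and Lemma 2.3,

$$2\Delta_nD\|g_{n+1}-g_n\|\le\sigma_n(1-\sigma_n)\|g_{n+1}-g_n\|^2+4D^2/n^2.$$

Hence (3.2) yields

$$\alpha\|r_{n+1}\|^2-\alpha\|r_n\|^2+(1-\alpha)\|q_n\|^2\le2\Delta_n(\phi_{n+1}-\phi_n)+\frac{4D^2}{n^2}.\tag{3.3}$$

Unmarked sums below run over $1\le n\le m$. Note that $\sum n\Delta_n\le m\sigma_1\le m/2$. Put $c_n=n(n+1)\Delta_n$ for these $n$, and $c_0=c_{m+1}=0$. Since $\Delta_n$ is nonincreasing, $c_n-c_{n-1}\le2n\Delta_n$. Summation by parts gives

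$$\sum c_n(\phi_{n+1}-\phi_n)\le D^2\sum_{n=1}^{m+1}|c_n-c_{n-1}|=2D^2\sum(c_n-c_{n-1})_+\le2mD^2.$$

Multiplying (3.3) by $n(n+1)$ and summing, we obtain

$$\alpha m(m+1)\|r_{m+1}\|^2+(1-\alpha)\sum n^2\|q_n\|^2\le2\alpha\sum n\|r_n\|^2+12mD^2.\tag{3.4}$$

To estimate the sum on the right, put $\chi_n=\langle r_n,x_n\rangle$. Then $\chi_n\le D^2$, $\chi_{m+1}=0$, and

$$\alpha\|r_n\|^2=\chi_n-\chi_{n+1}+\langle q_n-\Delta_ng_{n+1},x_{n+1}\rangle.$$

Since $\sum n(\chi_n-\chi_{n+1})=\sum\chi_n\le mD^2$, it follows that

$$2\alpha\sum n\|r_n\|^2\le3mD^2+2D\sum n\|q_n\|\le3mD^2+(1-\alpha)\sum n^2\|q_n\|^2+\frac{mD^2}{1-\alpha}.$$

Inserting this in (3.4) gives $\alpha(m+1)\|r_{m+1}\|^2\le16D^2/(1-\alpha)$. □

**Theorem 3.2.** *If the weights are regular, then*

$$\|x_n-Tx_n\|\le\varrho_n+D\sigma_n,\qquad\sup_{z\in F(T)}\langle x_n-Vx_n,x_n-z\rangle\le\frac{D\varrho_n}{\sigma_n}.\tag{3.5}$$

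*If also $\sqrt n\,\sigma_n\to\infty$, then (1.3) holds and every weak cluster point of $\{x_n\}$ belongs to $S$. In that case, $\{x_n\}$ converges weakly to the solution of (1.1) whenever it is unique.*

*Proof.* We have

$$r_n=x_n-Tx_n+\sigma_ng_n=(1-\sigma_n)(x_n-Tx_n)+\sigma_n(x_n-Vx_n),$$

and $\langle x_n-Tx_n,x_n-z\rangle\ge0$ for $z\in F(T)$. This proves (3.5), even with $\|r_n\|$ in place of $\varrho_n$. If $\sqrt n\,\sigma_n\to\infty$, then $\|r_n\|/\sigma_n\to0$, which is (1.3).

The rest uses only (1.3). A weak cluster point $\bar x$ lies in $F(T)$ by Lemma 2.1(i). The second estimate and the monotonicity of $I-V$ give $\langle z-Vz,\bar x-z\rangle\le0$ for all $z\in F(T)$. Replace $z$ by $\bar x+s(z-\bar x)$, divide by $s$, and let $s\downarrow0$ to obtain (1.1). □

All our negative results use one simple upper-level mapping. Let $B$ be the closed unit ball of a Hilbert space $H_0$, and put

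$$H=\mathbb R\times H_0,\qquad C=[-1,1]\times B,\qquad V(t,u)=(-1,u).\tag{3.6}$$

We call $t$ the *height* of $(t,u)$. Here $S$ is the set of lowest points of $F(T)$. Writing $x_n=(t_n,u_n)$ and $Tx_n=(t_n',u_n')$, the iteration becomes

$$\begin{aligned}t_{n+1}&=(1-\alpha)t_n-\alpha\sigma_n+\lambda_nt_n'=t_n+\lambda_n(t_n'-t_n)-\alpha\sigma_n(1+t_n),\\u_{n+1}&=(1-\lambda_n)u_n+\lambda_nu_n'.\end{aligned}\tag{3.7}$$

Take $H_0=\ell^2$ and $Z=[0,1]\times\{0\}$. Let $\mathcal N$ be the set of nonexpansive self-mappings of $C$ that fix every point of $Z$, with the topology of pointwise norm convergence. This topology comes from the complete metric $\sum_i2^{-i}\|Tw_i-T'w_i\|$, where $\{w_i\}$ is dense in $C$.

**Theorem 3.3.** *Suppose that the weights are nonincreasing, that $\sum\sigma_n=\infty$, and that one of the following holds:*

(a) $\liminf\sqrt n\,\sigma_n<\infty$;

(b) $\liminf\sigma_{n+1}/\sigma_n<1$.

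*Fix $x_1\in C$. There are $c>0$ and a dense $G_\delta$ set of mappings $T\in\mathcal N$ for which*

$$F(T)=Z,\qquad S=\{0\},\qquad\liminf t_n\le0<c\le\limsup t_n.$$

*In particular, the sequence (2.2) does not converge weakly.*

The idea is that a slight slope lets $V$ move the orbit a unit distance in a new direction. Much later, $T$ converts this displacement into height. Category arguments for nonexpansive mappings are classical [12], as is the use of a shift to slow down Mann's iteration [11].

*Proof.* In case (a), choose $L\ge1$ with $\sigma_N\le L/\sqrt N$ for infinitely many $N$. Put $c=\min\{1/(192L),\alpha/(800\kappa)\}$, where $\kappa$ depends only on $\alpha$ and is specified in (3.11). In case (b), choose $\theta\in(0,1)$ with $\sigma_N\le\theta\sigma_{N-1}$ for infinitely many $N$, and put $c=\alpha(1-\theta)/10$.

We call (2.2) the orbit of $T$. The orbits $\{x_n\}$ of $T$ and $\{\tilde x_n\}$ of $\tilde T$ satisfy

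$$\|x_n-\tilde x_n\|\le\sum_{i<n}\|Tx_i-\tilde Tx_i\|.\tag{3.8}$$

Hence the set $\mathcal G_m$ of those $T\in\mathcal N$ with $t_k<0$ and $t_n>c$ for some $k,n\ge m$ is open. By Baire's theorem, it suffices to show that each $\mathcal G_m$ is dense and that $F(T)=Z$ on a dense $G_\delta$ set. Fix $m$ and a nonempty open set $\mathcal U\subset\mathcal N$.

*Step 1: enlarging the fixed point set.* The set $\mathcal U$ contains all mappings in $\mathcal N$ that are close enough to some $T\in\mathcal N$ on a finite set $X\subset C\setminus Z$. After replacing $T$ by $(1-\eta)T+\eta P_Z$ with small $\eta>0$, we have

$$\|Tw-z\|<\|w-z\|\qquad\forall w\in X,\ z\in Z.$$

Choose a finite-dimensional subspace $E\subset H_0$ such that $\mathbb R\times E$ contains $X$, $T(X)$, and $x_1$. By compactness, there is $\delta\in(0,c]$ such that these inequalities hold for all $z\in Z_\delta=[-4\delta,1]\times(E\cap\delta B)$. The mapping equal to $T$ on $X$ and to the identity on $Z_\delta$ is thus well defined and nonexpansive. Extend it to a nonexpansive mapping $R$ of $\mathbb R\times E$, and let $R_0$ be the restriction to $C$ of $P_C\circ(R\oplus I_{E^\perp})$. Then $R_0\in\mathcal N$, $R_0=T$ on $X$, and

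$$R_0(t,u)=(t,u)\quad\text{if }(t,u)\in C,\ t\ge-4\delta,\ \|P_Eu\|\le\delta.\tag{3.9}$$

Fix a unit vector $e\in E^\perp$. The compact convex set

$$C_1=\{(t,u)\in C:u\in E+[0,\infty)e\}$$

contains $X$ and $x_1$ and is invariant under $R_0$ and $V$. Choose $\varepsilon\in(0,1)$ so that $\mathcal U$ contains every member of $\mathcal N$ that is uniformly within $5\varepsilon$ of $R_0$ on $C_1$. Note that $D<3$.

*Step 2: generically, $F(T)=Z$.* Let $\xi$ range over $(-1,0)$ and the vectors $(0,\pm v)$, where $v$ belongs to a fixed orthonormal basis of $H_0$. The countably many sets $C_{\xi,j}=\{x\in C:\langle x,\xi\rangle\ge1/j\}$, $j\ge1$, cover $C\setminus Z$. Consider those $T\in\mathcal N$ for which some $w\in C$ satisfies

$$\inf_{x\in C_{\xi,j}}\big(\|Tw-x\|^2-\|w-x\|^2\big)>0.$$

They form an open set and have no fixed point in $C_{\xi,j}$. This set meets $\mathcal U$. Indeed, take $T=(1-\varepsilon)R_0+\varepsilon P_Z$ and $w=s\xi$ with $0<s<\min\{\delta,1/j\}$. Then $Tw=(1-\varepsilon)w$, and the infimum is at least $2\varepsilon s(1/j-s)$. As $\mathcal U$ was arbitrary, all these open sets are dense.

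*Step 3: moving the orbit close to $(0,e)$.* The circular cone

$$K=\{(t,u)\in H:t\ge\delta(\|u-e\|-3)\}$$

contains every point of $C$ of height at least $-\delta$. If $(t,u)\in C\setminus K$, its projection $(t',u')$ onto $K$ satisfies $u'\in[u,e]$ and $\max\{t,-3\delta\}\le t'\le-\delta$. Hence $R_1=(1-\varepsilon)R_0+\varepsilon P_K$ belongs to $\mathcal N$ and leaves $C_1$ invariant.

Since $\|P_Kx\|<\|x\|$ for $x\notin K$, we have $F(R_1)\subset K$. The vertex $(-3\delta,e)$ is fixed by $R_1$, so it is the unique lowest point of $F(R_1)$. By Lemma 2.4, applied on $C_1$, the orbit of $R_1$ converges to this vertex. Choose $j$ such that $\sigma_j\le\varepsilon\delta/2$ and the $j$th point of this orbit lies in

$$O=\{(t,u)\in C:-4\delta<t<0,\ \|u-e\|<\delta\}.$$

Put $Q(t,u)=(t+\min\{\zeta,t_-\},u)$. By (3.8), we can choose $0<\zeta\le\min\{\delta,\varepsilon\}$ so that the orbit of $QR_1$ also lies in $O$ at time $j$. This orbit stays in $C_1$. By (3.9), the image $(t',u')=QR_1(t,u)$ of a point of $O$ satisfies

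$$u'\in[u,e],\qquad t'\le0,\qquad t'-t\ge\varepsilon(-3\delta-t),\qquad t'-t\ge\min\{\zeta,-t\}.$$

If $n\ge j$ and $x_n\in O$, then (3.7) gives $\|u_{n+1}-e\|<\delta$, $t_{n+1}<0$, and

$$t_{n+1}>-4\delta+\lambda_n\varepsilon\delta-\alpha\sigma_n\ge-4\delta.$$

So the orbit remains in $O$. Moreover, $t_{n+1}\ge t_n+\frac\alpha2\min\{\zeta,-t_n\}-\alpha\sigma_n$, which forces $t_n\to0$. We can therefore fix $k\ge m$ such that $\sigma_k\le\zeta$ and

$$-\zeta<t_k<0,\qquad\|u_k-e\|<\delta.\tag{3.10}$$

*Step 4: replacing $Q$.* For the large integers $N$ singled out at the start of the proof, we shall construct $M_N\in\mathcal N$ with two properties:

(M1) $M_N\to Q$ uniformly on $C_1$ as $N\to\infty$;

(M2) if $t\ge-\zeta$ and $M_N(t,u)=(t',u')$, then $t'\ge0$ and $\|P_Eu'\|\le\|P_Eu\|$.

For large $N$, we then have $M_NR_1\in\mathcal U$. From now on, $\{x_n\}$ denotes the orbit of $M_NR_1$. By (3.8), its $k$th point tends to that of Step 3 as $N\to\infty$, so (3.10) holds for large $N$.

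The mapping $R_1$ is the identity on $\{(t,u)\in C:t\ge-\zeta,\ \|P_Eu\|\le\delta\}$. By (M2) and (3.7), the orbit stays in this set from time $k$ on. Thus (3.7) holds with $(t_n',u_n')=M_Nx_n$ for all $n\ge k$. It remains to show that $t_n>c$ for some $n\ge N$.

*Step 5: case (a).* Let $U$ be the right shift on $\ell^2$. Put $p_k=(1,0,0,\dots)$ and $p_{n+1}=(1-\lambda_n)p_n+\lambda_nUp_n$ for $n\ge k$. The squared modulus of the Fourier transform of $p_N$ is

$$\prod_{n=k}^{N-1}\big(1-4\lambda_n(1-\lambda_n)\sin^2(\vartheta/2)\big),$$

and $2\alpha(1-\alpha)\le4\lambda_n(1-\lambda_n)\le1$. For $N\ge2k$, Parseval's identity gives

$$\|p_N\|^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2N}\frac\vartheta2\,d\vartheta=4^{-N}\binom{2N}{N}\ge\frac1{2\sqrt N},$$

$$\|p_N-Up_N\|^2\le\frac1{2\pi}\int_{\mathbb R}\vartheta^2\exp\big(-\alpha(1-\alpha)N\vartheta^2/\pi^2\big)\,d\vartheta.$$

The last integral is a constant times $N^{-3/2}$. Hence there is $\kappa$, depending only on $\alpha$, such that

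$$\|p_N-Up_N\|\le\kappa N^{-1/2}\|p_N\|.\tag{3.11}$$

Identify $E^\perp$ isometrically with $\ell^2$ in such a way that $e=p_N/\|p_N\|$. Define

$$M_N(t,u)=\Big(\min\Big\{1,\ t+\zeta,\ \sqrt{t_+^2+\langle u,p_k\rangle^2}\Big\},\ P_Eu+U^*P_{E^\perp}u\Big).$$

The first component is a $1$-Lipschitz function of $(t,\langle u,p_k\rangle)$. The second discards the coordinate $\langle u,p_k\rangle$ and acts isometrically on the others. So $M_N$ is nonexpansive. It maps $C$ into $C$, fixes $Z$, and satisfies (M2). On $C_1$ it differs from $Q$ by at most

$$|\langle e,p_k\rangle|+\|U^*e-e\|\le2\|e-Ue\|\le2\kappa N^{-1/2},$$

which proves (M1).

By (3.7), $\langle u_n,p_k\rangle=\langle u_k,p_n\rangle$ for $n\ge k$. For $n\ge N$, we have $\|p_{n+1}-p_n\|\le\|p_n-Up_n\|\le\|p_N-Up_N\|$. Hence (3.10) and (3.11) give

$$\langle u_n,p_k\rangle\ge\big(1-\delta-\tfrac14\big)\|p_N\|\ge\tfrac12\|p_N\|\qquad\text{for }N\le n\le N+\frac{\sqrt N}{4\kappa}.$$

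Suppose that $t_n\le c$ for all these $n$. The function $t\mapsto\sqrt{t_+^2+s^2}-t$ is nonincreasing, so for large $N$,

$$t_n'-t_n\ge\min\Big\{1-c,\ \zeta,\ \sqrt{c^2+\tfrac1{8\sqrt N}}-c\Big\}\ge\frac1{24c\sqrt N}.$$

Since $\sigma_n\le L/\sqrt N$, it follows from (3.7) that

$$t_{n+1}-t_n\ge\frac\alpha{\sqrt N}\Big(\frac1{48c}-2L\Big)\ge\frac\alpha{96c\sqrt N}.$$

The total rise is at least $\alpha/(384c\kappa)>2$, which is impossible in $C$. Hence $M_NR_1\in\mathcal G_m$.

*Step 6: case (b).* Put $\omega=\sigma_{N-1}$ and $B_+=\{u\in B:\langle u,e\rangle\ge0\}$. Let $h(t,u)=\zeta t_-$ on $[-1,1]\times B_+$ and $h=+\infty$ elsewhere. Let $M_N$ be the mapping of Lemma 2.1(iii) for $J(t,u)=\omega(-\langle u,e\rangle,te)$. Since $\operatorname{prox}_h=Q$ on $C_1$, it differs from $Q$ by at most $2\omega$ there. For $t\ge-\zeta$, the point $(t',u')=M_N(t,u)$ is characterized by

$$t'=\min\{1,(t+\omega\langle u',e\rangle)_+\},\qquad u'=P_{B_+}(u-\omega t'e).\tag{3.12}$$

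The projection onto $B_+$ is the projection onto a half-space followed by radial scaling. Thus $M_N\in\mathcal N$, and (M1) and (M2) hold.

For large $N$, we have $\omega\le c$ and $t_k\le-\omega$. If $k\le n<N$ and $t_n\le-\omega$, then (3.12) gives $M_Nx_n=(0,u_n)$. Hence $u_{n+1}=u_n$ and $t_{n+1}=(1-\alpha)t_n-\alpha\sigma_n\le-\omega$. It follows that $u_N=u_k$, so $\langle u_N,e\rangle>1-c$.

Suppose that $t_n\le c$ for all $n\ge N$. Then $t_n'\le2c$ and $\|u_n'-u_n\|\le2c\omega$. During the $\lceil1/\omega\rceil$ steps starting at time $N$, we therefore have $\langle u_n',e\rangle\ge1-4c$. Since $\sigma_n\le\theta\omega$, (3.7) and (3.12) give

$$t_{n+1}-t_n\ge\alpha\omega\big[(1-c)(1-4c)-\theta(1+c)\big]\ge\alpha\omega(1-\theta-6c)\ge4c\omega.$$

The total rise is at least $4c$, contradicting $-c\le t_n\le c$. Hence $M_NR_1\in\mathcal G_m$ in this case too. □

Combining Theorems 3.2 and 3.3, we obtain the threshold.

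**Corollary 3.4.** *Fix $\alpha\in(0,1)$ and regular weights. The following are equivalent, where (ii)–(iv) are required for every Hilbert space, every nonempty bounded closed convex $C$, all nonexpansive $T,V:C\to C$, and every $x_1\in C$:*

(i) $\sqrt n\,\sigma_n\to\infty$;

(ii) *the sequence (2.2) satisfies (1.3);*

(iii) *all its weak cluster points belong to $S$;*

(iv) *it converges weakly to the solution of (1.1) whenever this solution is unique.*

*Proof.* The proof of Theorem 3.2 gives (i)⇒(ii)⇒(iii)⇒(iv). Suppose that (i) fails. If $\sum\sigma_n=\infty$, then (iv) fails by Theorem 3.3(a). Otherwise take $C=[0,1]$, $T=I$, $V=0$, and $x_1=1$. Then $S=\{0\}$, but $x_n\to\prod(1-\alpha\sigma_i)>0$. □

*Remark 3.5.* Regularity cannot be replaced by monotonicity. The weights $n^{-1/4}/2$ always work. If each is rounded down to a power of $1/2$, then Theorem 3.3(b) gives a counterexample. We do not characterize the successful irregular weights, and we do not treat variable $\alpha_n$.

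Theorem 3.2 asserts neither convergence when there are several solutions nor strong convergence when there is one. We now show that no algorithm can guarantee either.

By a *method* we mean a rule that, for each $n$, selects a query $w_n\in C$ and an output $x_n\in H$ from a random seed and the answers $Tw_1,\dots,Tw_{n-1}$. It may use full knowledge of $C$ and $V$. We require only that $w_n$ and $x_n$ be random variables for each fixed $T$; no continuity is assumed. Inner loops are covered by repeating outputs.

**Theorem 3.6.** *Let $C$ and $V$ be given by (3.6), with $H_0=\mathbb R^2$ or $H_0=\ell^2$. For every method there is a Lipschitz convex function $f$ on $C$, extended by $+\infty$ outside $C$, with the following property. For $T=\operatorname{prox}_f$, with probability at least $1/4$, the outputs do not converge in norm to a point of $S$. If $H_0=\ell^2$, then $f$ can be chosen so that $S$ is a singleton.*

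The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [13]. Nested convex sets were used by Bolte and Pauwels [14] to make particular algorithms oscillate.

*Proof.* Write $H=\mathbb R\times H_1\times\mathbb R$. If $H_1=\mathbb R$, put $v_j=(-1)^j$. Otherwise let $\{v_j\}$ be orthonormal in $H_1$. Put $z_j=(-2^{-j},v_j/2)$, and let $\Gamma_k$ be the closed convex hull of $\{z_j:j\ge k\}$. Since $\Gamma_k$ is the convex hull of $z_k$ and $\Gamma_{k+1}$, its unique lowest point is $z_k$. In the orthonormal case, $\bigcap_k\Gamma_k=\{0\}$. Define $\ell_k(x)=\langle x,(0,v_k,0)\rangle$.

Start with $f_0=0$ on $C$, $k_0=1$, and $I_0=[-1/2,1/2]$. Write $T_n=\operatorname{prox}_{f_n}$. At stage $n\ge1$, let $w_n$ and $x_n$ be the $n$th query and output of the method when it is run on $T_{n-1}$. Make the following choices.

1. Put $k_n=k_{n-1}+1$ if $\Pr(\ell_{k_{n-1}}(x_n)>1/4)\ge2/3$, and $k_n=k_{n-1}$ otherwise.
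2. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$, of length at most $1/n$, that contains the last coordinate of $w_n$ with probability less than $2^{-n}/12$. One of sufficiently many disjoint subintervals will do.
3. Put $K_n=\Gamma_{k_n}\times I_n\subset C$ and $f_n=\max\{f_{n-1},\eta_nd_{K_n}^2\}$, where $\eta_n=\min\{1,\gamma_1/8,\dots,\gamma_{n-1}/8\}$.
4. Choose $\gamma_n>0$ so that the event $G_n=\{f_n(T_nw_n)\ge\gamma_n\}$ has probability greater than $1-2^{-n}/12$.

To justify the last choice, note that the sets $K_n$ decrease, so $f_n\le d_{K_n}^2$ on $C$. Suppose that $w\in C\setminus K_n$ and $p=T_nw\in K_n$. Moving from $p$ towards $w$ increases $f_n$ at most quadratically and decreases $\frac12\|\cdot-w\|^2$ to first order. This contradicts the definition of $p$. Hence $f_n(T_nw)>0$ for $w\in C\setminus K_n$, and $\gamma_n$ exists.

Let $f=\sup_nf_n$ and $T=\operatorname{prox}_f$. Then $f$ is convex and Lipschitz on $C$, and $F(T)=\bigcap_nK_n$, this intersection being nonempty by weak compactness. The event $G=\bigcap_nG_n$ has probability at least $11/12$.

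Since $D^2=8$, every term added after stage $n$ is at most $\gamma_n$ on $C$. On $G$, the functions $f$ and $f_i$, $i\ge n$, therefore majorize $f_n$ and agree with it at $T_nw_n$. Consequently,

$$Tw_n=T_iw_n=T_nw_n\qquad\forall i\ge n.$$

By induction, on $G$, the runs on $T$ and on each $T_i$ with $i\ge n-1$ have first queries $w_1,\dots,w_n$ and first outputs $x_1,\dots,x_n$. It thus suffices to show that $\{x_n\}$ fails to converge to a point of $S$ with probability at least $1/3$. Let $\bigcap_nI_n=\{s\}$.

Suppose first that $k_n$ is eventually equal to $k$. Then $S=\{(z_k,s)\}$, and $\ell_k=1/2$ at this point. For all large $n$, we have $\Pr(\ell_k(x_n)\le1/4)>1/3$. With probability at least $1/3$, infinitely many of these events occur, as required.

Suppose now that $k_n\to\infty$, and let $n_k$ be the stage at which the counter leaves the value $k$. Each event

$$\{\ell_k(x_{n_k})>1/4\ \text{ and }\ \ell_{k+1}(x_{n_{k+1}})>1/4\}$$

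has probability at least $1/3$. With probability at least $1/3$, infinitely many of them occur. A norm limit $\bar x$ would then satisfy $\limsup_k\min\{\ell_k(\bar x),\ell_{k+1}(\bar x)\}\ge1/4$. This is impossible, because either $\ell_{k+1}=-\ell_k$ or $\ell_k(\bar x)\to0$. Finally, in the orthonormal case $F(T)=\{(0,0,s)\}$, so $S$ is again a singleton. □

In particular, some hypothesis in the place of the error bounds of [7, 8] is unavoidable, however the parameters or the algorithm are chosen.

## 4. Applications

We now consider the system of mixed equilibrium problems studied in [4, 15]. The set $C$ is again any nonempty bounded closed convex subset of $H$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F_1,F_2:C\times C\to\mathbb R$ satisfy:

(A1) $F_i(x,x)=0$;

(A2) $F_i(x,y)+F_i(y,x)\le0$;

(A3) $F_i(\cdot,y)$ is weakly upper semicontinuous;

(A4) $F_i(x,\cdot)$ is convex and lower semicontinuous.

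Fix $\mu_1,\mu_2>0$. For each $x\in C$, there is a unique $y=S_ix\in C$ such that

$$F_i(y,z)+\varphi(z)-\varphi(y)+\frac1{\mu_i}\langle y-x,z-y\rangle\ge0\qquad\forall z\in C,$$

and $S_i$ is firmly nonexpansive [4, Lemma 2.5]. The system asks for a pair $(x,y)$ with $x=S_1y$ and $y=S_2x$. Its solutions are the pairs $(x,S_2x)$ with $x\in\Omega:=F(G)$, where $G=S_1S_2$. With a constant relaxation parameter $a\in(0,1)$, the scheme of Wangkeeree and Boonman is

$$x_{n+1}=ax_n+(1-a)\big(b_nT_1Gx_n+(1-b_n)T_2Gx_n\big).\tag{4.1}$$

Their theorem covers quasi-nonexpansive mappings with $I-T_i$ demiclosed at zero, but it requires $F(T_1)\cap F(T_2)\cap\Omega\ne\emptyset$. For nonexpansive mappings, we can drop the requirement that $T_1$ share a fixed point with the rest of the problem.

**Theorem 4.1.** *Let $T_1,T_2:C\to C$ be nonexpansive, and suppose that $\mathcal F=F(T_2)\cap\Omega\ne\emptyset$. Let $\{b_n\}\subset(0,1/2]$ be a regular null sequence with $\sqrt n\,b_n\to\infty$. Then every weak cluster point $\bar x$ of (4.1) satisfies*

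$$\bar x\in\mathcal F,\qquad\langle\bar x-T_1\bar x,z-\bar x\rangle\ge0\quad\forall z\in\mathcal F.\tag{4.2}$$

*If (4.2) has only one solution, then $\{x_n\}$ converges weakly to it. For every regular null sequence in $(0,1/2]$ with $\sqrt n\,b_n\not\to\infty$, both conclusions fail for some data.*

*Proof.* Let $x=T_2Gx$ and $z\in\mathcal F$. Then

$$\|x-z\|\le\|Gx-z\|\le\|S_2x-S_2z\|\le\|x-z\|.$$

Equality holds throughout, so firm nonexpansiveness gives $x-z=S_2x-S_2z=Gx-z$. Thus $Gx=x$, and $F(T_2G)=\mathcal F$. Apply Theorem 3.2 with $T=T_2G$, $V=T_1G$, and $\alpha=1-a$, noting that $V=T_1$ on $\mathcal F$. For the last assertion, take $F_1=F_2=0$ and $\varphi=0$, so that $G=I$, and use Corollary 3.4. □

Taking $T_2=I$ and $T_1=P_K$ gives a selection rule that needs no consistency assumption.

**Corollary 4.2.** *Let $K\subset C$ be nonempty, closed, and convex, and let $\{b_n\}\subset(0,1/2]$ be a regular null sequence with $\sqrt n\,b_n\to\infty$. Then every weak cluster point of*

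$$x_{n+1}=ax_n+(1-a)\big(b_nP_KGx_n+(1-b_n)Gx_n\big)$$

*minimizes $d_K$ over $\Omega$.*

*Proof.* The set $\Omega$ is nonempty by Lemma 2.1(i). Since $I-P_K$ is the gradient of the convex function $d_K^2/2$, condition (4.2) is the optimality condition for this minimization. □

**Corollary 4.3.** *Let $C$ be as in (3.6) and $K=\{-1\}\times B$. Consider methods that access the system only through values of $S_1$ and $S_2$. If $H_0=\mathbb R^2$, no such method converges almost surely to a minimizer of $d_K$ over $\Omega$ for every system. If $H_0=\ell^2$, none does so in norm for every system in which this minimizer is unique.*

*Proof.* Take $F_1=F_2=0$ and $\mu_1=\mu_2=1$. Then $S_1=S_2=T:=\operatorname{prox}_\varphi$. Since $T$ is firmly nonexpansive and has a fixed point, $\Omega=F(T^2)=F(T)$. As $d_K(t,u)=1+t$ on $C$, the minimizers form the set $S$, and Theorem 3.6 applies. □
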